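\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ev}{ev}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Optical Size Threshold for the Localization of Small Lossless Dielectric Inclusions of Unknown Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
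\maketitle

\begin{abstract}
This article determines how large the contrast of a small dielectric inclusion may be before its position can no longer be recovered from noisy electromagnetic boundary measurements at a fixed non-resonant wavenumber $\kappa$. The inclusion is homogeneous and lossless, has relative permittivity $\epsilon_1>1$ and unknown shape, and lies in a ball of small radius $\rho$. Let $s_*=4.4934\ldots$ be the first positive root of $\tan s=s$. If $\kappa\rho\sqrt{\epsilon_1}\le s<s_*$, the response is dipolar up to a relative error $O(\rho)$, uniformly in shape and contrast, and full data with relative noise $\eta$ give the position within $O(\rho+\eta)$. If $\kappa\rho\sqrt{\epsilon_1}=s>s_*$, every real symmetric response of rank at most three is a limit, as $\rho\to0$, of responses of smooth topological balls placed at any chosen point. These inclusions can imitate an ordinary small inclusion situated anywhere else, so no method locates all of them at a fixed relative noise level. For the far-field form of the topological derivative with a matched spherical trial inclusion, the corresponding threshold is $\pi$.
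\end{abstract}

\section{Introduction}

Direct methods for locating a small electromagnetic inclusion rest on the asymptotic formula of Ammari, Vogelius and Volkov \cite{AVV}, by which the inclusion acts as an electric and a magnetic dipole at its own position. This is the case for MUSIC-type algorithms \cite{AILP}. It is also the case for the filtered topological derivative, which Wahab \cite{W} analyzed for the Maxwell equations following the scalar theory in \cite{AGJK}; see \cite{WAAZ} for far-field data.

The smallness hypothesis in \cite{W} is $\kappa\rho\ll1$, where $\kappa$ is the background wavenumber and $\rho$ is the size of the inclusion. The shape and the permittivity $\epsilon_1$ are arbitrary, but they are held fixed as $\rho\to0$. Neither is known in the inverse problem. It is therefore natural to ask how far the guarantee of localization can be made uniform in them.

Several partial extensions of the dipole formula are available. Arbitrary geometries of bounded contrast are treated in \cite{CV} for conductivity and in \cite{Gr} for the Maxwell equations. For conductivity, the formula is uniform in the contrast when the shape is fixed \cite{NV}, and it extends to general geometries under an integral smallness condition on the contrast and further hypotheses \cite{CO}. The closest work is that of Ammari, Li and Zou \cite{ALZ}. They study a particle of fixed shape with $\epsilon_1$ of order $\rho^{-2}$, derive its resonances and multipole expansion, and give conditions under which it radiates as a resonant magnetic dipole.

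In the opposite direction, freely chosen currents in a small region can approximate very general radiation patterns \cite{BB}. Passive bodies are more constrained. Dielectric particles with a dominant high-order multipole are designed in \cite{Z}, and inhomogeneous anisotropic permittivities supporting up to three prescribed modes are synthesized in \cite{T}. General responses are obtained formally in \cite{MS} from media with zero and infinite moduli, and the illusion devices of \cite{Lai} use negative moduli. To our knowledge, neither a realization theorem for a single small homogeneous dielectric nor a sharp threshold for localization has been published.

The relevant parameter is the optical size $\kappa\rho\sqrt{\epsilon_1}$, where $\rho$ is the radius of a ball containing the inclusion. Its critical value is the first positive zero $s_*=4.4934\ldots$ of the spherical Bessel function $j_1$. For lossless inclusions with $\epsilon_1>1$, full boundary data and small $\rho$, we prove three results. First, if the optical size is at most $s<s_*$, every inclusion can be located stably, however thin, rough or resonant it is. Second, the maximum of the topological derivative, in its far-field form with a matched trial ball, locates every inclusion if $s<\pi$, but not if $s>\pi$. Third, at any optical size $s>s_*$, an inclusion at a prescribed point can reproduce any response of rank three to any given accuracy. In particular it can produce the data of a \emph{phantom} inclusion at any other point. The third result is the main one. It does not conflict with \cite{W}, since the shape and contrast vary with $\rho$.

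Section \ref{form} states the problem and collects some tools. Section \ref{below} treats inclusions below the threshold, and Section \ref{above} constructs the phantoms. Section \ref{conc} summarizes the results and their limitations. Three auxiliary lemmas are proved in the appendices.

\section{Mathematical formulation}\label{form}

\subsection{Notation}

We write $B_a$ for the ball of radius $a$ about the origin, $B=B_1$, $\hat x=x/|x|$, and $\la\cdot,\cdot\ra$ for the $L^2$ product. Fields are extended by zero outside their domain of definition. An operator used on a smaller set is understood to be compressed to that set. All coefficients are real, so we work with real fields.

Let $g_0=1/(4\pi|x|)$, and let $\PP=-\nabla\dv\, g_0*$ be the orthogonal projection of $L^2(\RR^3)^3$ onto gradients. Let
\[
\cS=\{J\in L^2(B)^3:\ \dv J=0\text{ in }\RR^3\}=\{J\in L^2(B)^3:\ \PP J=0\},
\]
and let $P$ be the orthogonal projection onto $\cS$. A field $J\in L^2(B_a)^3$, $a\ge1$, that is orthogonal to $\cS$ equals a gradient $\nabla\varphi$ in $B$. Testing it with the gradient of an extension of $\varphi$ gives
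\begin{equation}\label{coer}
\|J\|\le C\big(\|\PP J\|_{L^2(\RR^3)}+\|J\|_{L^2(B_a\setminus B)}\big),\qquad J\perp\cS.
\end{equation}
A \emph{regular zero} of a map is a zero at which its differential is onto.

\subsection{Problem formulation}

Let $\Omega\subset\RR^3$ be a smooth bounded connected domain with background parameters $\epsilon_0=\mu_0=1$. Fix a compact set $\Omega_0\subset\Omega$ of possible positions, containing at least two points. Fix $\kappa>0$ such that $\kappa^2$ is not an eigenvalue of $\curl\curl$ with the boundary condition $\nu\times E=0$. With this boundary condition,
\[
R=\kappa^2(\curl\curl-\kappa^2)^{-1}
\]
is bounded and self-adjoint on $L^2(\Omega)^3$. Let $\cH\subset H(\curl;\Omega)$ be the Hilbert space of background fields, that is, of solutions to $\curl\curl E=\kappa^2E$. They are analytic in $\Omega$ and obey interior estimates of all orders.

Consider a permittivity $I+V$, where $V\ge0$ is a bounded symmetric matrix field with compact support in $\Omega$. The field $E^V$ with the same tangential trace as $E\in\cH$ solves $E^V=E+RVE^V$. We call $V$ \emph{admissible} if $1-RV$ is invertible, that is, if the forward problem is well posed. Its \emph{response} is the symmetric form
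\[
\Lambda(E,E')=\int_\Omega VE^V\cdot E'=\frac1{\kappa^2}\int_{\partial\Omega}\big(\nu\times\curl(E^V-E)\big)\cdot E',\qquad E,E'\in\cH,
\]
which we identify with a self-adjoint operator on $\cH$. It records the tangential scattered magnetic field for all boundary inputs, which is the measurement used in \cite{W}. Its norm is equivalent to the norm of that boundary map on $TH^{-1/2}_{\rm div}(\partial\Omega)$.

Let $\mathcal C(z,\rho,s)$ be the class of admissible inclusions $V=(\epsilon_1-1)1_D I$, with $D$ measurable and of positive volume, such that
\[
D\subset z+B_\rho,\qquad \epsilon_1>1,\qquad \kappa\rho\sqrt{\epsilon_1}\le s.
\]

\subsubsection*{Inverse problem}
\textit{An unknown inclusion in $\mathcal C(z,\rho,s)$, $z\in\Omega_0$, has response $\Lambda$. Estimate $z$ from an operator $\widetilde\Lambda$ satisfying $\|\widetilde\Lambda-\Lambda\|\le\eta\|\Lambda\|$.}

\medskip
\noindent\textbf{Nota Bene.}\quad The proofs use only that $R$ is bounded and self-adjoint and that $(\curl\curl-\kappa^2)R=\kappa^2$. They therefore apply also to permeable inclusions ($\epsilon_1=1$, $\mu_1>1$), on working with the magnetic field and the boundary condition $\nu\times\curl H=0$.

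\subsection{Volume potentials}

Let $G=(\kappa^2+\nabla\dv)(g_0\cos\kappa|x|)*$. The operator $R-G$ is bounded and self-adjoint on $L^2(\Omega)^3$, and its range lies in the closed space of $L^2$ solutions of the background equation. It is thus unchanged when composed on both sides with the projection onto that space. By interior estimates, its compression to $z+B_{2r}$ is compact and has norm $O(r^3)$.

Write points as $z+rx$ and put $k=\kappa r$. Expanding the cosine, we find on $L^2(B_2)^3$
\[
R=-\PP+k^2K_r,\qquad \|K_r-K\|\le Cr,\qquad K=\frac{I+\hat x\hat x^T}{8\pi|x|}*,
\]
locally uniformly in $z$. The operators $K_r$ and $K$ are compact and self-adjoint, and $KJ=g_0*J$ for $J\in\cS$.

Put $(XE)(x)=E(z+rx)$. Suppose that the rescaled $V$ is uniformly positive on a subset of $B_2$ and vanishes elsewhere. Then $V$ is admissible exactly when the following operator $A$ is invertible on that subset, and
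\begin{equation}\label{LS}
\Lambda=r^3X^*A^{-1}X,\qquad A=V^{-1}+\PP-k^2K_r.
\end{equation}

\subsection{Multipole fields}

Let $p$ run through a basis of the homogeneous harmonic polynomials of degrees $l=l(p)\ge1$, orthogonal on the unit sphere and equal to $x_1,x_2,x_3$ in degree one. The magnetic and electric multipole fields at wavenumber $k$ are
\begin{align*}
\bM_p^k&=\frac{(2l+1)!!\,j_l(k|x|)}{(k|x|)^l}\,\nabla p\times x=\nabla p\times x+O(k^2),\\
\bN_p^k&=\frac1{l+1}\curl\bM_p^k=\nabla p+k^2\bN_p'+O(k^4).
\end{align*}
The equation $\curl\curl\bN_p^k=k^2\bN_p^k$ gives $\curl\curl\bN_p'=\nabla p$. Every $E\in\cH$ has an expansion
$E(z+x)=\sum_p\big(\alpha_p(E)\bM_p^\kappa(x)+\beta_p(E)\bN_p^\kappa(x)\big)$
near $z$; see \cite[Section 6.5]{CK}. Hence, for fixed $L$,
\begin{equation}\label{multi}
XE=\sum_{l\le L}\big(r^l\alpha_p(E)\bM_p^k+r^{l-1}\beta_p(E)\bN_p^k\big)+O(r^L\|E\|)\quad\text{in }B_2.
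\end{equation}
By analyticity the continuous functionals $\alpha_p,\beta_p$ separate the points of $\cH$. Their span is therefore dense in $\cH^*$.

\subsection{Resonances of the ball}

The space $\cS$ is the orthogonal sum over $p$ of the TE fields $f(|x|)\nabla p\times x$ and the TM fields $\curl(f(|x|)\nabla p\times x)$ with $f(1)=0$. By symmetry, each summand is invariant under $PKP$, and under $PbP$ when $b$ is a radial scalar function. The first part of the next lemma is known \cite[Section 5]{ALZ}. Both parts are proved in Appendix \ref{appA}.

\begin{lem}\label{spec}
The eigenvalues of $PKP$ on $\cS$ are the numbers $t^{-2}$, where $j_{l-1}(t)=0$ for TE fields and $j_l(t)=0$ for TM fields. The largest is $\pi^{-2}$ (TE, $l=1$). The next is $s_*^{-2}$ (TM, $l=1$, and TE, $l=2$). Moreover,
\begin{equation}\label{nodip}
\la KJ,J\ra\le s_*^{-2}\|J\|^2\qquad\text{if }J\in\cS\text{ and }\int_Bx\times J=0.
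\end{equation}
\end{lem}

\section{Localization below the threshold}\label{below}

Put $\ev_yE=(E(y),\kappa^{-1}\curl E(y))\in\RR^6$, and let $\Pi_y$ be the orthogonal projection onto $(\ker\ev_y)^\perp$. A response is that of electric and magnetic point dipoles at $y$ precisely when $\Lambda=\Pi_y\Lambda\Pi_y$. Constants in this section depend only on $\Omega$, $\Omega_0$, $\kappa$ and $s$.

\subsection{Uniform dipole approximation}

Take $r=\rho$, so that the rescaled inclusion, still denoted by $D$, lies in $B$. Let $A_0=(\epsilon_1-1)^{-1}+\PP$ on $L^2(D)^3$. The electrostatic energy of a field $u$ is
\begin{equation}\label{energy}
\cE(u)=\la A_0^{-1}u,u\ra=\min_{w\in\dot H^1(\RR^3)}\Big\{(\epsilon_1-1)\int_D|u-\nabla w|^2+\int_{\RR^3}|\nabla w|^2\Big\}.
\end{equation}
The minimum is attained at $\nabla w=\PP A_0^{-1}u$. Set $\cE_0=\sum_{i=1}^3\cE(e_i)$.

\begin{lem}\label{static}
For all bounded fields $u$ and quadratic polynomials $q$,
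\[
0<\cE_0\le C,\qquad \cE(u)\le\epsilon_1\cE_0\|u\|_\infty^2,\qquad \cE(\nabla q)\le C\cE_0\|q\|_{C^2(B)}^2,
\]
where $C$ is independent of $D$ and $\epsilon_1$.
\end{lem}

\begin{proof}
Fix $\zeta\in C_c^\infty(B_2)$ equal to one on $B$. The choice $w=\zeta x_i$ gives $\cE_0\le C$. Since $A_0\le\epsilon_1/(\epsilon_1-1)$, we have $\cE_0\ge|D|(\epsilon_1-1)/\epsilon_1$. The choice $w=0$ then gives the second estimate.

For the third we compose with harmonic coordinates, a device familiar from homogenization \cite{AB}. Let $w_i$ be the minimizer for $e_i$, and put $w=(w_1,w_2,w_3)$. Normalize $q$, and set $\phi=\zeta q$ and
\[
\tilde w(x)=\zeta(x)\big[\phi(x)-\phi(x-w(x))\big].
\]
On $D$ we have $\nabla q-\nabla\tilde w=\sum_i(\partial_i\phi)(x-w)\,(e_i-\nabla w_i)$. Everywhere we have $|\nabla\tilde w|\le C(|w|+|\nabla w|)1_{B_2}$. Inserting $\tilde w$ in \eqref{energy} and using $\|w\|_{L^2(B_2)}\le C\|\nabla w\|_{L^2(\RR^3)}$ proves the claim.
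\end{proof}

\begin{thm}\label{dipole}
Let $s<s_*$. There are $\rho_0,C>0$ such that, for $z\in\Omega_0$ and $\rho\le\rho_0$, every inclusion in $\mathcal C(z,\rho,s)$ satisfies $\Lambda\ne0$ and
\[
\|\Lambda-\Pi_z\Lambda\Pi_z\|\le C\rho\|\Lambda\|.
\]
If $s<\pi$, then also $\Lambda\ge0$.
\end{thm}

\begin{proof}
Fix $t\in(s,s_*)$ and put $Y_0\omega=\omega\times x$ for $\omega\in\RR^3$. For some $\lambda>0$,
\begin{equation}\label{pen}
K\le t^{-2}+\lambda(\PP+Y_0Y_0^*)\quad\text{on }L^2(B)^3.
\end{equation}
Otherwise there are unit fields violating \eqref{pen} with $\lambda\to\infty$. A weak limit $J$ of them lies in $\cS$ and has $Y_0^*J=0$ and $\|J\|\le1$. By compactness $\la KJ,J\ra\ge t^{-2}$, contrary to \eqref{nodip}.

Define $Y:\RR^3\to\cH$ by $Ye_i=\bM^\kappa_{x_i}(\cdot-z)$, so that $XY=\rho\,(Y_0+O(\rho^2))$. Let
\[
A'=A+\lambda\kappa^2XYY^*X^*.
\]
By \eqref{pen},
$A'\ge(\epsilon_1-1)^{-1}-k^2(t^{-2}+C\rho)+(1-\lambda k^2)\PP$.
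Since $k^2\le s^2/(\epsilon_1-1)$, we get $cA_0\le A'\le CA_0$ for small $\rho$. Thus $\Lambda'=\rho^3X^*A'^{-1}X$ is non-negative, and $\Lambda'(E,E)$ is comparable to $\rho^3\cE(XE)$.

For $\|E\|\le1$, Taylor's formula reads
\[
XE=E(z)+\rho\nabla q+\tfrac\rho2\curl E(z)\times x+O(\rho^2),
\]
with $q$ a quadratic polynomial of bounded norm. As $\epsilon_1\le C\rho^{-2}$, Lemma \ref{static} gives $\cE(XE)\le C\cE_0$ in general, and $\cE(XE)\le C\rho^2\cE_0$ if $\ev_zE=0$. For $E=\bN^\kappa_{x_i}(\cdot-z)$ we have $XE=e_i+O(\rho^2)$, and hence
$\cE(XE)^{1/2}\ge\cE(e_i)^{1/2}-C\rho\,\cE_0^{1/2}$.
So $\|\Lambda'\|$ is comparable to $\rho^3\cE_0$. With $Q=1-\Pi_z$, it follows that
\begin{equation}\label{prime}
0<\|\Lambda'\|\le C\rho^3,\qquad \|Q\Lambda'\|\le\|Q\Lambda'Q\|^{1/2}\|\Lambda'\|^{1/2}\le C\rho\|\Lambda'\|.
\end{equation}

The identity $A^{-1}=A'^{-1}+A'^{-1}(A'-A)A^{-1}$ becomes
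\[
\Lambda=\Lambda'+\lambda\kappa^2\rho^{-3}\Lambda'YY^*\Lambda.
\]
By \eqref{prime} this gives first $\|\Lambda'\|\le C\|\Lambda\|$, so that $\Lambda\neq0$, and then
\[
\|Q\Lambda\|\le C\rho\|\Lambda'\|\,(1+\rho^{-3}\|\Lambda\|)\le C\rho\|\Lambda\|.
\]
The estimate follows by self-adjointness. If $s<\pi$, choose $t\in(s,\pi)$. Then \eqref{pen} holds without the term $Y_0Y_0^*$, so $A$ itself is positive.
\end{proof}

\subsection{Stability with respect to measurement noise}

The next lemma is proved in Appendix \ref{appB}.

\begin{lem}\label{sep}
There is $c>0$ such that $\|(1-\Pi_y)w\|\ge c|y-z|\,\|w\|$ for all $y,z\in\Omega_0$ and all $w$ in the range of $\Pi_z$.
\end{lem}

\begin{cor}\label{locate}
Under the hypotheses of Theorem \ref{dipole}, let $\|\widetilde\Lambda-\Lambda\|\le\eta\|\Lambda\|$. Every minimizer $\hat z$ of $y\mapsto\|(1-\Pi_y)\widetilde\Lambda\|$ over $\Omega_0$ satisfies $|\hat z-z|\le C(\rho+\eta)$.
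\end{cor}

\begin{proof}
We have $\|\widetilde\Lambda-\Pi_z\Lambda\|\le(C\rho+\eta)\|\Lambda\|$. Lemma \ref{sep} and minimality give
\[
c|\hat z-z|\,\|\Pi_z\Lambda\|\le\|(1-\Pi_{\hat z})\Pi_z\Lambda\|\le2(C\rho+\eta)\|\Lambda\|.
\]
Finally $\|\Pi_z\Lambda\|\ge\|\Lambda\|/2$ for small $\rho$.
\end{proof}

\subsection{Range of validity of the topological derivative}

Take a spherical trial inclusion whose permittivity and permeability are equal and greater than one. After the Helmholtz--Kirchhoff and equidistribution approximations made in \cite[Section 4]{W}, the topological derivative for multiple incident fields is, up to normalization,
\[
\mathcal J(y)=\sum_{i=1}^3\Big[\Lambda(\Gamma_i^y,\Gamma_i^y)+\kappa^{-2}\Lambda(\curl\Gamma_i^y,\curl\Gamma_i^y)\Big],\qquad\Gamma_i^y=\Im m\{\mathbf\Gamma(\cdot,y)\}e_i,
\]
where $\mathbf\Gamma$ is the free space dyadic Green's function. We take this as the definition of its \emph{far-field form}.

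\begin{thm}\label{TD}
Let $z\in\Omega_0$.
\begin{enumerate}
\item If $s<\pi$ and $\rho$ is small, then for every inclusion in $\mathcal C(z,\rho,s)$ all maximizers of $\mathcal J$ on $\Omega_0$ lie within $C\rho$ of $z$.
\item If $s>\pi$, there are balls in $\mathcal C(z,\rho,s)$ for which $\rho^{-3}\mathcal J$ converges uniformly on $\Omega_0$, as $\rho\to0$, to a function with its strict global minimum at $z$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cH_0$ be the space of real Herglotz fields $\int_{\partial B}e^{i\kappa\theta\cdot x}f(\theta)\,d\theta$, with $f$ tangential, normed by $\|f\|_{L^2}$. It embeds continuously in $\cH$ and contains the translates of the multipole fields. The proofs of Theorem \ref{dipole} and Lemma \ref{sep} therefore hold in $\cH_0$, and we use that space here. The six fields $\Gamma_i^y$, $\kappa^{-1}\curl\Gamma_i^y$ are orthogonal, have a common norm independent of $y$, and span the range of $\Pi_y$. We may thus assume $\mathcal J(y)=\tr(\Lambda\Pi_y)$.

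Let $s<\pi$ and $d=|y-z|$. Lemma \ref{sep} gives $\Pi_z\Pi_y\Pi_z\le(1-c^2d^2)\Pi_z$. The operator $\Pi_y-\Pi_z$ has rank at most twelve and norm $O(d)$. Since $\Lambda\ge0$, Theorem \ref{dipole} yields
\[
\mathcal J(y)-\mathcal J(z)\le-c^2d^2\tr(\Pi_z\Lambda\Pi_z)+C\rho d\|\Lambda\|\le\big(-\tfrac12c^2d^2+C\rho d\big)\|\Lambda\|.
\]
This proves the first statement.

For the second, take $D=z+B_\rho$ and $\epsilon_1=1+t^2/k^2$, with $\pi<t<\min(s,s_*)$. Put $T=k^{-1}P+(1-P)$. In the decomposition $\cS\oplus\cS^\perp$,
\[
TAT\to(t^{-2}-PKP)\oplus\PP,\qquad TXE\to\big(\tfrac1{2\kappa}\curl E(z)\times x\big)\oplus E(z).
\]
The limit operator is invertible by \eqref{coer} and Lemma \ref{spec}. Since $\PP=1/3$ on constant fields in $B$, rotation invariance gives
\[
\rho^{-3}\Lambda(E,E)\to4\pi|E(z)|^2+\beta(t)\,|\kappa^{-1}\curl E(z)|^2
\]
for some $\beta(t)$, uniformly for $\|E\|\le1$. By \eqref{nodip}, the eigenfunctions for $\pi^{-2}$ have $\int x\times J\ne0$. Hence $\beta(t)\to-\infty$ as $t\downarrow\pi$. The unitary involution $\kappa^{-1}\curl$ of $\cH_0$ commutes with $\Pi_y$ and interchanges the two squares above. So $\rho^{-3}\mathcal J(y)$ tends to a positive multiple of $(4\pi+\beta(t))\tr(\Pi_z\Pi_y)$. Choose $t$ with $\beta(t)<-4\pi$ and apply Lemma \ref{sep}.
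\end{proof}

\section{Phantom inclusions above the threshold}\label{above}

\begin{thm}\label{main}
Let $s>s_*$, $z\in\Omega$ and $\eta>0$. Let $\Lambda_*$ be any self-adjoint operator on $\cH$ of rank at most three. For every sufficiently small $\rho$ there is an inclusion in $\mathcal C(z,\rho,s)$, with $\epsilon_1=(s/\kappa\rho)^2$ and with $\overline D$ diffeomorphic to a closed ball, whose response satisfies $\|\Lambda-\Lambda_*\|<\eta$.
\end{thm}

The leading term for an ordinary dielectric inclusion of size $\rho'$ at $z'$ is
$\Lambda_*(E,E')=\rho'^3E(z')\cdot\mathsf M E'(z')$,
with $\mathsf M$ a multiple of its polarization tensor \cite{AVV}. This form has rank three, so Theorem \ref{main} applies to it for any $z'\in\Omega$. The filtered topological derivative of \cite{W} depends continuously on $\Lambda$, uniformly on $\Omega_0$. The image of the inclusion at $z$ is therefore as close as we wish to the image of the phantom at $z'$. No other method avoids this.

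\begin{cor}
Let $s>s_*$ and $\eta>0$. For every sufficiently small $\rho$, each method for the inverse problem has worst-case error at least $\frac12\operatorname{diam}\Omega_0$, even if $\rho$ and $\epsilon_1$ are known.
\end{cor}

\begin{proof}
Take $\Lambda_*$ of rank one and norm one. Apply Theorem \ref{main}, with tolerance $\eta/(1+\eta)$, at two points that realize the diameter. The datum $\widetilde\Lambda=\Lambda_*$ is consistent with both inclusions.
\end{proof}

To prove Theorem \ref{main}, we build an anisotropic body with three resonant modes whose multipole moments up to a degree $L$ can be given any small values. A core controls the tuning and the magnetic moments, and a coating controls the electric moments. The body is then replaced by a homogeneous one.

Fix $L\ge4$ and $1<a<\min(2,s/s_*)$. Put $r=\rho/a$ and $s_1=s/a$, so that $s_1>s_*$ and $\epsilon_1=s_1^2/k^2$. With $U=B_a\setminus\overline B$, take
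\begin{equation}\label{V}
V=k^{-2}b^{-1}\ \text{ in }B,\qquad V=\gamma-I\ \text{ in }U,\qquad V=0\ \text{ elsewhere}.
\end{equation}
Here $b>s_1^{-2}I$ and $\gamma>I$ are continuous symmetric matrix fields on $\overline B$ and $\overline U$, and we use the uniform norm on them. In the rest of this section, $p$ has degree at most $L$.

\subsection{The resonant core}

\begin{lem}\label{base}
There is a smooth radial scalar function $b_0>s_1^{-2}$, equal to $s_*^{-2}$ near the origin, such that the kernel $\cZ$ of $P(b_0-K)P$ in $\cS$ is spanned by three TM fields $J_1,J_2,J_3$ of degree one. These fields are smooth on $\overline B$, and $J_i=\bN^{s_*}_{x_i}$ near the origin. Moreover, for some $c_0\ne0$,
\begin{equation}\label{Fi}
F_i=(b_0J_i-c_0e_i)1_B\quad\text{satisfies}\quad\curl\curl F_i=J_i\ \text{ in }\RR^3.
\end{equation}
\end{lem}

\begin{proof}
Let $b=s_*^{-2}+h$, with $h\in C_c^\infty(B\setminus\{0\})$ radial and small. By Lemma \ref{spec}, the spectrum of $P(b-K)P$ near zero consists of a triple TM eigenvalue $\lambda_1(h)$ and a quintuple TE eigenvalue $\lambda_2(h)$. Each is simple within a summand of $\cS$, and hence smooth in $h$. Their differentials at zero are $\int h|J|^2$, with $J$ the respective normalized eigenfunction. The TM eigenfunction is nonzero at the origin, whereas the TE eigenfunction vanishes there. The two differentials are therefore independent, and there are arbitrarily small $h$ with $\lambda_1(h)=0\ne\lambda_2(h)$. Such an $h$ defines $b_0$.

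Write $J_i=\curl H_i$, where $H_i=f(|x|)\,e_i\times x$ and $f(1)=0$. The field $b_0J_i-KJ_i$ is a gradient in $B$, and $\curl KJ_i=H_i$. Thus $\curl(b_0\curl H_i)=H_i$. This is a second-order linear differential equation for $f$, regular on $(0,1]$. Near the origin $H_i$ is therefore a nonzero multiple of $\bM_{x_i}^{s_*}$, which allows the stated normalization. Also $f'(1)\ne0$.

On $\partial B$, the field $b_0J_i$ has the same tangential part as $c_0e_i$, where $c_0=b_0(1)f'(1)$. Hence $\curl F_i=H_i$ in $\RR^3$, and \eqref{Fi} follows.
\end{proof}

For a matrix field $b=b_0+h$ near $b_0$, let $\cR(b)$ be the inverse of the compression of $b-K$ to $\cS\ominus\cZ$, extended by zero. Write $\cR=\cR(b_0)$ and define
\begin{gather*}
J_i(b)=J_i-\cR(b)(b-K)J_i=J_i-\cR hJ_i+\cR h\cR hJ_i-\cdots,\\
\sigma_{ij}(b)=\la(b-K)J_i(b),J_j\ra,\qquad m_{ip}(b)=\la J_i(b),\nabla p\times x\ra.
\end{gather*}
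The symmetric matrix $\sigma$ measures the detuning of the modes, and the $m_{ip}$ are their magnetic moments. Both are smooth in $b$ and vanish at $b_0$.

\begin{lem}\label{core}
The map $b\mapsto(\sigma,m)$ has regular zeros arbitrarily close to $b_0$.
\end{lem}

\begin{proof}
We show that the differential at $b_0$ misses exactly one direction, and then reach that direction at second order.

\emph{First order.} Let $w_p=\cR(\nabla p\times x)$. It is a nonzero TE field of type $p$ satisfying $b_0w_p-Kw_p=\nabla p\times x$, and so $-\Delta(b_0w_p)=w_p$ in $B$. As in Lemma \ref{base}, it is smooth, and $w_p=c_l\bM_p^{s_*}$ near the origin with $c_l\ne0$. At $b_0$,
\[
\dd\sigma_{ij}(h)=\int_BhJ_i\cdot J_j,\qquad \dd m_{ip}(h)=-\int_BhJ_i\cdot w_p.
\]
The matrix with columns $J_i$ has the form
$\mathsf J=f_1(|x|)(I-\hat x\hat x^T)+f_2(|x|)\hat x\hat x^T$,
where $f_1(0)=f_2(0)=1$. A linear relation among the differentials is an identity
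\[
\mathsf J\mathsf C\mathsf J+\sym(\mathsf W\mathsf J)=0\quad\text{in }B,
\]
in which $\mathsf C$ is constant and symmetric, and the columns $W_i$ of $\mathsf W$ are linear combinations of the $w_p$.

We examine this identity near the origin. Since $\hat x^T\mathsf W=0$, its radial entry gives $\hat x\cdot\mathsf C\hat x=0$, and so $\mathsf C=0$. Then $\mathsf W\mathsf J$ is antisymmetric and annihilates $\hat x$. It follows that $W_i=\phi(x)\,e_i\times x$ with one scalar function $\phi$. Since $\dv W_i=0$ for each $i$, the function $\phi$ is radial. Therefore $W_i=c\,w_{x_i}$ with one constant $c$. Conversely, this choice makes $\mathsf W\mathsf J$ antisymmetric in all of $B$.

Set $\chi=\sum_im_{i,x_i}$, and let $\Phi$ list all $\sigma_{ij}$, $i\le j$, and all $m_{ip}$ except $m_{3,x_3}$. We have shown that $\dd\chi=0$ and that $\dd\Phi$ is onto at $b_0$.

\emph{Second order.} The quadratic part of $\chi$ at $b_0$ is
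\[
q(h)=\sum_i\la\cR hJ_i,hw_{x_i}\ra,
\]
which is a bounded form on $L^2$. Suppose that $q$ vanishes on $\ker\dd\Phi$. The component of $h$ in a fixed finite-dimensional complement of this kernel is $O(\|h\|_{L^1})$. Consequently $|q(h)|\le C\|h\|_{L^1}\|h\|_{L^2}$. For a symmetric $h\in C_c^\infty(\RR^3)$ and $h_\delta=h(\cdot/\delta)$, this gives
\begin{equation}\label{small}
q(h_\delta)=O(\delta^{9/2}).
\end{equation}

We now compute $q(h_\delta)$ directly. Let $u=h_\delta J_i$ and $J=\cR u$. Then $J'=P(b_0J-KJ-u)$ belongs to $\cZ$, and $u$, $J$, $J'$ are $O(\delta^{3/2})$ in $L^2$. On a fixed ball about the origin, the field $v=b_0J-(1-\PP)u$ is divergence free and satisfies
$-\Delta v=J+\curl\curl J'$.
By interior regularity, $v=O(\delta^{3/2})$ uniformly on a smaller ball. Moreover $\|h_\delta w_{x_i}\|_{L^1}=O(\delta^4)$, $J_i=e_i+O(|x|^2)$ and $w_{x_i}=c_1e_i\times x+O(|x|^3)$. Thus
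\[
q(h_\delta)=s_*^2c_1\delta^4q_0(h)+O(\delta^{11/2}),\qquad q_0(h)=\sum_i\la(1-\PP)(he_i),h(e_i\times x)\ra,
\]
and \eqref{small} forces $q_0\equiv0$.

Off the diagonal, $1-\PP$ is convolution with $(3\hat x\hat x^T-I)/(4\pi|x|^3)$. Put $\xi=e_1+e_2$. Consider the cross term of $q_0$ between $e_1e_1^T$ times an approximate Dirac mass at $0$ and $\xi\xi^T$ times an approximate Dirac mass at $e_3$. It tends to
\[
\frac{\xi\cdot(3e_3e_3^T-I)e_1}{4\pi}\;\xi\cdot(e_1\times e_3)=\frac1{4\pi}.
\]
This contradiction shows that $q\not\equiv0$ on $\ker\dd\Phi$.

\emph{Conclusion.} The substitution $b(x)\mapsto b(-x)$ preserves $\sigma$ and multiplies $m_{ip}$ by $(-1)^l$. It therefore preserves $\ker\dd\Phi$ and reverses the sign of $q$. So $q$ is indefinite on some plane in $\ker\dd\Phi$. By the implicit function theorem, this plane is tangent at $b_0$ to a smooth surface in $\{\Phi=0\}$. On that surface $\chi$ has a nondegenerate saddle at $b_0$. By the Morse lemma, there are points arbitrarily close to $b_0$ where $\chi=0$ and its differential along the surface is nonzero. They are regular zeros of $(\Phi,\chi)$.
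\end{proof}

\subsection{Reduction to three modes}

For the medium \eqref{V}, the operator in \eqref{LS} is
\[
A=A_\gamma+k^2(b1_B-K_r),\qquad A_\gamma=\PP+(\gamma-I)^{-1}1_U,
\]
on $L^2(B_a)^3$. By \eqref{coer}, $A_\gamma$ vanishes on $\cS$ and is coercive on $\cS^\perp$. We extend its inverse by zero on $\cS$. The estimates below are locally uniform in $(b,\gamma)$, for $b$ near $b_0$.

With $T=k^{-1}P+(1-P)$, we have $TAT=P(b-K)P\oplus A_\gamma+O(r)$. Hence the compression of $A$ to $\cZ^\perp$ has an inverse $\Theta$, which we extend by zero on $\cZ$, and
\begin{equation}\label{Theta}
\Theta=T\big(\cR(b)\oplus A_\gamma^{-1}+O(r)\big)T.
\end{equation}
Put $J_i^r=J_i-\Theta AJ_i$. Since $AJ_i=k^2(b1_B-K_r)J_i$, formula \eqref{Theta} gives $J_i^r=J_i(b)+O(r)$. Since $AJ_i^r\in\cZ\subset\cS$, we also have
\[
(1-P)J_i^r=-k^2A_\gamma^{-1}(b1_B-K_r)J_i^r.
\]
As $\nabla p\in\cS^\perp$, we obtain the following limits as $r\to0$:
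\begin{equation}\label{limits}
\begin{aligned}
\sigma^r_{ij}&:=k^{-2}\la AJ_i^r,J_j^r\ra=\la(b1_B-K_r)J_i^r,J_j\ra\to\sigma_{ij}(b),\\
m^r_{ip}&:=\la J_i^r,\bM_p^k\ra\to m_{ip}(b),\\
n^r_{ip}&:=k^{-2}\la J_i^r,\bN_p^k\ra\to n_{ip}(b,\gamma).
\end{aligned}
\end{equation}
Here the limiting electric moments are the smooth functions
\[
n_{ip}(b,\gamma)=\la J_i(b),\bN_p'\ra-\la(b1_B-K)J_i(b),A_\gamma^{-1}\nabla p\ra.
\]
The spaces $\cZ^\perp$ and $\operatorname{span}\{J_i^r\}$ are complementary and $A$-orthogonal. If $\sigma^r$ is invertible, then $V$ is admissible and
\begin{equation}\label{inverse}
A^{-1}=\Theta+k^{-2}\sum_{i,j}(\sigma^r)^{-1}_{ij}\,J_i^r\otimes J_j^r.
\end{equation}

\subsection{The twisted coating}

We use the theorem of Lazarev and Lieb \cite[Theorem 1.1]{LL}: given finitely many complex integrable functions $f_j$ on a bounded interval, there is a real, smooth, compactly supported $g$ with $\int f_je^{ig}=0$ for all $j$. We combine it with the invariance of the conductivity equation under changes of variables \cite{KV}. Coatings that rotate a field rigidly appear in \cite{CC}.

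\begin{lem}\label{coat}
The map $\gamma\mapsto n(b_0,\gamma)$ has a smooth regular zero $\gamma_0>I$.
\end{lem}

\begin{proof}
\emph{A formula for the moments.} Set $\gamma=I$ outside $B_a$. Let $I_p=A_\gamma^{-1}\nabla p$ and $\nabla v_p=\nabla p-\PP I_p$ in $\RR^3$. Then $\nabla v_p=0$ in $B$. The divergence-free field $\nabla v_p+I_p$ equals $I_p$ in $B$ and $\gamma\nabla v_p$ outside $B$. Thus $\dv\gamma\nabla v_p=0$ outside $\overline B$, the potential $v_p$ is constant on $\partial B$ and has zero total flux there, and $v_p-p\to0$ at infinity.

By \eqref{Fi}, we have $KJ_i=F_i-\PP F_i$ and $\la J_i,\bN_p'\ra=\la F_i,\nabla p\ra$. In particular $(b_01_B-K)J_i=c_0e_i1_B+\PP F_i$. With $\nu=\hat x$, we find
\begin{equation}\label{charge}
n_{ip}(b_0,\gamma)=\la F_i,\nabla v_p\ra-c_0\int_Be_i\cdot I_p=-c_0\int_{\partial B}x_i\;\nu\cdot\gamma\nabla v_p.
\end{equation}

\emph{A zero.} For $j=1,3$, let $\psi_j$ rotate each circle $\{x_j=\text{const}\}$ of the unit sphere through an angle $g_j(x_j)$. By the Lazarev--Lieb theorem, choose first $g_1$ and then $g_3$ so that, for all $p$ of degree at most $L$,
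\[
\int_{\partial B}e^{ig_1(x_1)}(x_2+ix_3)\,p=0,\qquad\int_{\partial B}e^{ig_3(x_3)}(x_1+ix_2)\,(p\circ\psi_1^{-1})=0.
\]
The diffeomorphism $\psi=\psi_3\circ\psi_1$ preserves area. It satisfies $\int_{\partial B}(x_j\circ\psi)\,p=0$ for $j=3$ by the first condition, and for $j=1,2$ by the second.

Multiply both angles by a radial cutoff equal to one near $|x|=1$ and to zero near $|x|=a$. This extends $\psi$ to a volume-preserving diffeomorphism $\Psi$ of $\RR^3\setminus B$ that is the identity outside $B_a$. Let $\Psi'$ be its Jacobian matrix, and define
\[
\gamma_0=(\lambda\Psi'\Psi'^T)\circ\Psi^{-1}\quad\text{in }U,
\]
with the constant $\lambda$ so large that $\gamma_0>I$. The potential $v_p$ for $\gamma_0$ is the potential for the radial coating $\lambda I$, composed with $\Psi^{-1}$. For the radial coating, the flux density on $\partial B$ is a multiple of $p$. For $\gamma_0$ it is therefore a multiple of $p\circ\psi^{-1}$, and \eqref{charge} vanishes.

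\emph{Regularity.} Let $u_i$ be the decaying solution of $\dv\gamma_0\nabla u_i=0$ outside $\overline B$ for which $u_i-x_i$ is constant on $\partial B$ and the total flux is zero. Differentiating \eqref{charge} and applying Green's formula gives
\[
\dd n_{ip}(h)=c_0\int_Uh\nabla u_i\cdot\nabla v_p.
\]
A linear relation among these differentials means that $\sum_i\sym(\nabla u_i\otimes\nabla v_{p_i})=0$ in $U$, for three harmonic polynomials $p_i$ vanishing at the origin.

All these fields are smooth up to $\partial B$, where $\nabla v_{p_i}=\xi_i\nu$. Hence $\sum_i\xi_i\nabla u_i=0$ on $\partial B$. The tangential part of this equation shows that $\xi=\phi(x)x$ for a scalar function $\phi$. It follows that
\[
\phi\,\sum_ix_i\,\nu\cdot\gamma_0\nabla u_i=0\quad\text{on }\partial B.
\]
The second factor is continuous, and its integral is $-\sum_i\int_{\RR^3\setminus B}\gamma_0\nabla u_i\cdot\nabla u_i<0$. So $\phi$, and with it each $\nabla v_{p_i}$, vanishes on an open part of $\partial B$. By unique continuation, $v_{p_i}$ is constant in $U$. By the transmission conditions and unique continuation again, it is constant outside $B_a$. Therefore $p_i=0$, and the relation is trivial.
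\end{proof}

\subsection{Proof of Theorem \ref{main}}

We need one more lemma, which is proved in Appendix \ref{appC}.

\begin{lem}\label{homog}
Fix $r$ and $\epsilon_1$. Let $V$ be admissible, uniformly positive on $B_a$ and zero elsewhere, and suppose that
\begin{equation}\label{Gcond}
(1+\tr V^{-1})\,V<(\epsilon_1-1)I\quad\text{a.e.\ in }B_a.
\end{equation}
Then its response is a norm limit of responses of admissible inclusions $D\subset z+rB_a$ of permittivity $\epsilon_1$, with $\overline D$ diffeomorphic to a closed ball.
\end{lem}

Since the multipole functionals span a dense subspace of $\cH^*$, we may assume that, for some $L\ge4$,
\[
\Lambda_*(E,E')=\sum_{i=1}^3\tau_i\,\ell_i(E)\ell_i(E'),\qquad\tau_i=\pm1,\qquad\ell_i=\sum_p(a_{ip}\alpha_p+a'_{ip}\beta_p),
\]
where $a_{ip}=a'_{ip}=0$ for $l>L-3$.

Choose a regular zero $b_1$ from Lemma \ref{core} close to $b_0$. By Lemma \ref{coat} and the implicit function theorem, there is $\gamma_1$ close to $\gamma_0$ that is a regular zero of $n(b_1,\cdot)$. Since $\sigma$ and $m$ do not depend on $\gamma$, the pair $(b_1,\gamma_1)$ is a regular zero of $(\sigma,m,n)$. This map therefore has a continuous right inverse on a small closed ball about zero in its finite-dimensional target.

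By \eqref{limits}, the composition of $(\sigma^r,m^r,n^r)$ with this right inverse is continuous and tends uniformly to the identity. By Brouwer's theorem, its image contains a fixed neighborhood of zero for all small $r$. A similar fixed point tuning of finitely many scattering coefficients is used in \cite{BCN}. We can thus choose $(b,\gamma)$, within a fixed compact set, so that
\[
m^r_{ip}=r^{L-1-l}a_{ip},\qquad n^r_{ip}=\kappa^{-2}r^{L-2-l}a'_{ip},\qquad\sigma^r=\kappa^{-2}r^{2L-1}\operatorname{diag}(\tau_1,\tau_2,\tau_3),
\]
because all the right-hand sides are $O(r)$. Expansion \eqref{multi} now gives
\[
\la J_i^r,XE\ra=r^{L-1}\big(\ell_i(E)+O(r\|E\|)\big).
\]
Since $P$ annihilates constants, $\|PX\|=O(r)$, and so $TX$ is bounded. By \eqref{Theta}, $X^*\Theta X$ is bounded as well. Inserting these facts in \eqref{LS} and \eqref{inverse}, we obtain
\[
\Lambda=\Lambda_*+O(r).
\]

It remains to check \eqref{Gcond}. In $U$ it holds for small $r$, because $V$ and $V^{-1}$ stay bounded while $\epsilon_1\to\infty$. In $B$ it reads $(1+k^2\tr b)\,b^{-1}<(s_1^2-k^2)I$. This holds for small $r$, because $b>s_1^{-2}I$ uniformly. Lemma \ref{homog} completes the proof. \qed

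\section{Conclusions}\label{conc}

For small lossless dielectric inclusions with $\epsilon_1>1$, localization is uniform in shape and contrast at optical sizes up to any $s<s_*$. Above $s_*$, homogeneous topological balls can imitate an inclusion placed anywhere else, and uniform localization at a fixed relative noise level is impossible. The maximum of the matched far-field topological derivative is uniformly reliable below $\pi$, and not above it.

The phantoms are finely structured and sharply tuned. We have not estimated how small $\rho$ must be in terms of $\eta$, and we claim no non-uniqueness for exact data. Absorption, the endpoint values $s=\pi$ and $s=s_*$, and simultaneous contrasts in permittivity and permeability are not treated.

\appendix

\section{Proof of Lemma \ref{spec}}\label{appA}

If $J$ is a TE field of degree $l$, so is $u=g_0*J$. Its Cartesian components have angular degree $l$, and they are homogeneous of degree $-l-1$ outside $B$. An eigenfunction with eigenvalue $t^{-2}$ therefore has radial factor $j_l(t|x|)$. Matching at $|x|=1$ gives $tj_l'(t)+(l+1)j_l(t)=0$, that is, $j_{l-1}(t)=0$.

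If $J=\curl H$ is a TM field, then $H\in H_0^1(B)^3$ is divergence free, $\|J\|=\|\nabla H\|$ and $\la KJ,J\ra=\|H\|^2$. This is the Dirichlet eigenvalue problem in angular degree $l$, and so $j_l(t)=0$. The ordering follows because the first zero of $j_l$ increases with $l$ and $\pi<s_*<2\pi$.

The moment $\int x\times J$ depends only on the TE component of degree one, and the inequality in \eqref{nodip} holds on all other components. Let $J$ be a TE field of degree one with zero moment. Then $u=g_0*J$ vanishes outside $B$. Its components lie in $H^1_0(B)$ and have angular degree one. Hence
\[
s_*^2\|u\|^2\le\|\nabla u\|^2=\la KJ,J\ra\le\|u\|\,\|J\|,
\]
which gives \eqref{nodip}. \qed

\section{Proof of Lemma \ref{sep}}\label{appB}

The map $\ev_y^*$ is injective, is smooth in $y$, and has the same range as $\Pi_y$. If the lemma fails, there are $y_n\ne z_n$ and $\xi_n,\xi_n'\in\RR^6$ with $|\xi_n|=1$ and
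\[
\|\ev_{z_n}^*\xi_n-\ev_{y_n}^*\xi_n'\|=o(|y_n-z_n|).
\]
Pass to limits $y$, $z$, $\xi=(\xi^e,\xi^m)$ and $\xi'$.

Suppose $y\ne z$. Testing with Herglotz fields gives $e^{i\kappa\theta\cdot(z-y)}f_\xi(\theta)=f_{\xi'}(\theta)$ on the unit sphere, where $f_\xi(\theta)=(I-\theta\theta^T)\xi^e+i\xi^m\times\theta\not\equiv0$. Restrict this to a suitable great circle through the direction of $z-y$. Then $e^{i\kappa|z-y|\cos\varphi}$ is a quotient of trigonometric polynomials in $\varphi$, which is false.

Suppose $y=z$. Then $(\xi_n-\xi_n')/|y_n-z_n|$ is bounded. In the limit we find a unit vector $e$ such that $\xi\cdot\ev_z(\partial_eE)=0$ whenever $\ev_zE=0$. Take $E=\bN_p^\kappa(\cdot-z)$ and $E=\bM_p^\kappa(\cdot-z)$ with $l=2$. This gives $\xi^e\cdot\mathsf Se=\xi^m\cdot\mathsf Se=0$ for all traceless symmetric matrices $\mathsf S$. Hence $\xi=0$, a contradiction. \qed

\section{Proof of Lemma \ref{homog}}\label{appC}

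We use the following facts from the theory of $H$-convergence of Murat and Tartar; see \cite[Chapters 1 and 2]{A}.
\begin{enumerate}
\item[(a)] Let $0<\theta<1$, and let $\mathsf M\ge0$ have trace one. If
$\theta V^{-1}=(\epsilon_1-1)^{-1}I+(1-\theta)\mathsf M$,
then $I+V$ is the effective tensor of a sequential laminate of the phases $1$ and $\epsilon_1$, the latter in proportion $\theta$.
\item[(b)] A measurable matrix field that is almost everywhere such an effective tensor, with measurable $\theta$, is an $H$-limit of fields $(1+(\epsilon_1-1)1_{D_n})I$.
\item[(c)] For uniformly elliptic coefficients, convergence almost everywhere implies $H$-convergence.
\end{enumerate}
Take $\theta=(1+3/(\epsilon_1-1))/(1+\tr V^{-1})$. By \eqref{Gcond}, the matrix $\theta V^{-1}-(\epsilon_1-1)^{-1}I$ is positive definite, and its trace is $1-\theta$. So (a) and (b) apply.

We claim the following. If $V_n\ge0$ are uniformly bounded, $I+V_n$ $H$-converges to $I+V$ in $B_a$, and $V$ is admissible, then $V_n$ is admissible for large $n$ and the responses converge in norm.

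On $L^2(B_a)^3$, let
\[
S_n=V_n(1+\PP V_n)^{-1}=V_n^{1/2}(1+V_n^{1/2}\PP V_n^{1/2})^{-1}V_n^{1/2},
\]
and define $S$ from $V$ in the same way. These operators are uniformly bounded. For fixed $f$, the field $E_n=f-\PP S_nf$ satisfies $S_nf=V_nE_n$, $\curl E_n=\curl f$ and $\dv((I+V_n)E_n)=\dv f$.

For each constant vector $e$, $H$-convergence provides gradients $\nabla\varphi_n\rightharpoonup e$ such that $(I+V_n)\nabla\varphi_n\rightharpoonup(I+V)e$, with divergences compact in $H^{-1}_{\rm loc}$. Apply the div--curl lemma to both sides of
\[
(I+V_n)E_n\cdot\nabla\varphi_n=E_n\cdot(I+V_n)\nabla\varphi_n.
\]
It shows that $V_nE_n\rightharpoonup VE$ along any subsequence on which $E_n\rightharpoonup E$. Then $E=f-\PP VE$, and therefore $S_n\to S$ weakly.

Admissibility of $V_n$ is equivalent to invertibility of $1-k^2K_rS_n$, and the response is then
\[
r^3X^*S_n(1-k^2K_rS_n)^{-1}X.
\]
Suppose that $f_n$ is bounded and $(1-k^2K_rS_n)f_n\to g$. Since $K_r$ is compact, a subsequence of $f_n$ converges strongly to a solution of $(1-k^2K_rS)f=g$. The case $g=0$ and the Fredholm alternative show that the inverses exist for large $n$ and are uniformly bounded. The general case shows that they converge strongly. As $X$ is compact, the responses converge in norm, which proves the claim.

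We thus obtain an admissible measurable inclusion whose response is as close as we wish to that of $V$. It can be approximated in measure by finite unions of disjoint closed balls in $B_a$. Joining these balls in a tree by thin tubes and smoothing the junctions gives sets diffeomorphic to a closed ball. By (c), a second application of the claim finishes the proof. \qed

\end{document}
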